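# Optimal Compressed Learning of Regular Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far data can be compressed while a halfspace concept remains learnable. For every lower bound on the robust factor, every error $\epsilon$ and every failure probability $\delta$, we define an explicit *critical dimension* $K$. As $K\to\infty$, a Gaussian projection to $(1+o(1))K$ dimensions permits error $(1+o(1))\epsilon$. No data-oblivious linear map permits error $\epsilon$ with fewer than $(1-o(1))K$ dimensions. For margin $\ell$, the known bound $O(\ell^{-2}\log\frac1{\epsilon\delta})$ improves to $O(\ell^{-2}\log\frac1\epsilon+\log\frac1\delta)$, and the true dependence on $\log\frac1\delta$ is sublinear. We also show that one pass of the voted-perceptron algorithm is optimal, up to universal constants, in dimension and sample size simultaneously. The dimension bound extends to linearly non-separable data.

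## 1 Introduction

In compressed learning, the learner sees each sample only after a random linear map has sent it to $k$ dimensions. The map saves time and memory and conceals the original coordinates, but it also destroys some information about the labels. We ask how large $k$ and the sample size $m$ must be to learn a halfspace with error $\epsilon$ and confidence $1-\delta$.

Arriaga and Vempala [1] studied concepts for which every sample has margin at least $\ell$. For these, $k=O(\ell^{-2}\log\frac1{\epsilon\delta})$ suffices [2]. Lv, Zhang, Wang, Wang and Zhang [15] allowed arbitrarily small margins, whose distribution they described by a *robust factor* $\phi$. Their main theorem [15, Theorem 10] bounds the error of the voted-perceptron by $O\big((\epsilon+\delta+1/m)/\phi(\epsilon^2)^2\big)$. It needs $\delta>4\epsilon$ and $k,m=\Omega(\epsilon^{-2})$. When $\phi(s)\ge cs^\alpha$, it gives vanishing error only for $\alpha<1/4$.

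Two later lines of work are closest to ours. The first analyzes the projection $Rw$ of the concept $w$. Durrant and Kabán [5, 9] computed the probability that projection flips the label of a sample, and derived risk bounds for empirical risk minimization. At margin $\ell$ their sufficient dimension is again of order $\ell^{-2}\log\frac1{\epsilon\delta}$. Reeve and Kabán [20] obtained high confidence from an ensemble of independent projections, with rates in $m$ that are optimal up to logarithmic factors.

The second line uses convex geometry. Bandeira, Mixon and Recht [3] determined when two convex classes remain disjoint after projection. There $\log\frac1\delta$ enters additively, and Poisson-type tails for convex cones follow from McCoy and Tropp [17]. However, these bounds involve a squared Gaussian width of the classes. Under a margin condition alone, it can be of the order of the original dimension.

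In this paper we find the optimal dimension for every robust factor, including its leading constant and its dependence on $\delta$. The classifier $Rw$ cannot attain it, so we construct a better one in the row space of $R$. We then show that the algorithm of [15], unchanged, is optimal up to constants in both $k$ and $m$. In particular, the restriction $\alpha<1/4$ is unnecessary.

## 2 Preliminaries

The training set $S=\{(x_i,y_i)\}_{i\le m}$ consists of independent samples from a distribution $\mathcal D$ on the unit sphere of $\mathbb R^n$. The labels are $y=\operatorname{sign}(w\cdot x)$, where $\|w\|=1$. By padding with zeros we may assume $n\ge3$. We write $z=yx$, and $t=w\cdot z$ for the margin. Probability and expectation under $\mathcal D$ are $\mathscr P_{\mathcal D}$ and $\mathscr E_{\mathcal D}$.

For a $k\times n$ matrix $R$, the compressed training set is $S'=\{(Rx_i,y_i)\}$. A classifier $f$ on $\mathbb R^k$ has error $\mathrm{err}_{\mathcal D}(f)=\mathscr P_{\mathcal D}\{f(Rx)\ne y\}$. Throughout,
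$$0<\epsilon\le 1/20,\qquad 0<\delta\le1/5,\qquad L=\log(1/\delta).$$
The letter $C$ denotes universal constants, and $C_\beta$ denotes constants depending only on $\beta$.

### 2.1 Random Projection

We write $R\sim\mathrm{RP}(k,n)$ if $R=G/\sqrt k$, where $G$ has independent $N(0,1)$ entries. Let $Z\sim N(0,1)$, let $g$ be a standard Gaussian vector, and put $Q(a)=\mathscr P\{Z>a\}$. For $a\ge0$,
$$\tfrac14e^{-a^2}\le Q(a)\le\tfrac12e^{-a^2/2},\qquad \mathscr E(|Z|-a)_+\le2Q(a).\tag{1}$$
The first inequality is Cauchy–Schwarz applied to $\frac12=\mathscr E[\mathbf 1_{Z>a}e^{aZ-a^2/2}]$. The last follows by integrating $Q(a+s)\le2Q(a)Q(s)$, which holds because $Q$ is log-concave.

For $k\ge d>0$, put
$$I(k,d)=\tfrac12\big(k\log(k/d)-k+d\big).$$
This function is homogeneous of degree one and increasing in $k$. Expanding it shows that
$$I(k',d)\ge I(k,d)+I(k',k)\qquad(k'\ge k\ge d).\tag{2}$$
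For an integer $k\ge d$,
$$\mathscr P\{\chi^2_k<d\}\le e^{-I(k,d)},\qquad\text{and for even }k,\quad \mathscr P\{\chi_k^2<d\}\ge\frac{e^{-I(k,d)}}{e\sqrt k}.\tag{3}$$
The upper bound is Chernoff's. For the lower bound, use $\mathscr P\{\chi^2_{2j}<d\}=\mathscr P\{\mathrm{Poisson}(d/2)\ge j\}\ge e^{-d/2}(d/2)^j/j!$ and $j!\le e\sqrt j\,(j/e)^j$.

**Theorem 1 (Gaussian concentration [11, 16]).** *If $\Phi$ is 1-Lipschitz, then $\Phi(g)$ has variance at most 1 and $\mathscr P\{\Phi(g)>\mathscr E\Phi(g)+s\}\le e^{-s^2/2}$ for $s\geq 0$. If a closed set $A$ has standard Gaussian measure $p>0$, then $\mathscr E\exp(\operatorname{dist}(g,A)^2/4)\le1/p$.*

Let $\mathbb B^k$ be the unit ball of $\mathbb R^k$, and let $\omega_k\le(2\pi e/k)^{k/2}$ be its volume. The next lemma combines classical facts.

**Lemma 2.** *Let $T\subset\mathbb R^n$ be nonempty, compact and convex, and let $W=\mathscr E\max_{b\in T}g\cdot b$. For $a\ge0$,*
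$$\mathscr E\operatorname{vol}_k(GT+a\mathbb B^k)\le\omega_k(a+W)^k.$$

*Proof.* Let $G_j$ be a $j\times n$ standard Gaussian matrix. Tsirelson's formula [22] for the intrinsic volumes reads
$$V_j(T)=\frac{(2\pi)^{j/2}}{j!\,\omega_j}\,\mathscr E\operatorname{vol}_j(G_jT).$$
In particular $V_1(T)=\sqrt{2\pi}\,W$. The Chevet–McMullen inequality $V_j\le V_1^j/j!$ [18] therefore gives $\mathscr E\operatorname{vol}_j(G_jT)\le\omega_jW^j$.

For a compact convex $U\subset\mathbb R^k$, the Steiner–Kubota formula [21] is
$$\operatorname{vol}_k(U+a\mathbb B^k)=\sum_{j=0}^k\binom kj a^{k-j}\frac{\omega_k}{\omega_j}\,\mathscr E\operatorname{vol}_j(P_jU),$$
where $P_j$ projects onto a uniformly random $j$-dimensional subspace. Take $U=GT$, and note that $P_jG$ is distributed as $G_j$ in an orthonormal basis of that subspace. ∎

### 2.2 Learning Algorithms

The one-pass *voted-perceptron* [7] starts from $v_0=0$. It sets $v_i=v_{i-1}+Rz_i$ if $v_{i-1}$ misclassifies $Rx_i$, and $v_i=v_{i-1}$ otherwise. Its output is the majority vote of the halfspaces $v_1,\dots,v_m$.

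*Empirical risk minimization* (ERM) returns a halfspace through the origin of $\mathbb R^k$ with the fewest errors on $S'$. The error sets of such halfspaces have VC dimension at most $k$.

**Theorem 3 ([12]).** *Consider a class of sets of VC dimension at most $k$, and let $\nu,p\in(0,1/2]$. If $m\ge C(k\log(1/p)+L)/(\nu^2p)$, then with probability at least $1-\delta/2$, every set in the class has empirical frequency within $\nu\max\{\mu,p\}$ of its probability $\mu$.*

## 3 Robust Factors and the Critical Dimension

We first recall the definitions of [15], and then introduce the quantity that governs compression.

### 3.1 Robust Factors

**Definition 4 (regular pair, robust factor [15]).** *The pair $(w,\mathcal D)$ is regular if $\mathscr P_{\mathcal D}\{t=0\}=0$. Its robust factor is*
$$\phi(s)=\sup\{\ell\in[0,1]:\mathscr P_{\mathcal D}\{t\le\ell\}\le s\}.$$

A *profile* is a nondecreasing function $\psi:(0,1)\to(0,1/2]$. Let $\mathcal C_n(\psi)$ be the set of pairs in $\mathbb R^n$ with $\phi\ge\psi$. Every regular pair belongs to such a class, with $\psi=\min\{\phi,1/2\}$.

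The robust factor is a quantile function of $t$. Hence, for a pair in $\mathcal C_n(\psi)$ and any nonincreasing $\Phi\geq 0$,
$$\mathscr P_{\mathcal D}\{t<\psi(s)\}\le s,\qquad \mathscr E_{\mathcal D}\Phi(t)\le\int_0^1\Phi(\psi(s))\,ds.\tag{4}$$

### 3.2 The Critical Dimension

The function
$$F_\psi(a)=\int_0^1Q\left(\frac{\sqrt a\,\psi(s)}{\sqrt{1-\psi(s)^2}}\right)ds$$
decreases continuously and strictly from $1/2$ to $0$ on $[0,\infty)$.

**Definition 5 (critical dimension).** *Let $d$ solve $F_\psi(d)=\epsilon$. The critical dimension $K=K_\psi(\epsilon,\delta)$ is the unique $K\ge d$ with $I(K,d)=L$, that is,*
$$K\log(K/d)-K+d=2\log(1/\delta).$$
*We also write $\gamma=\psi(10\epsilon)$.*

The ratio $K/d$ is a continuous function of $L/d$. We have $K\sim d$ as $L/d\to0$, and $K\sim2L/\log(L/d)$ as $L/d\to\infty$. Consequently,
$$K=\Theta\left(d+\frac{L}{\log(e+L/d)}\right).\tag{5}$$

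*Example 6 ($\ell$-robust concepts).* If $\psi\equiv\ell$, then $d=(\ell^{-2}-1)\,Q^{-1}(\epsilon)^2=\Theta(\ell^{-2}\log\frac1\epsilon)$.

The classifier $Rw$ can need far more than $K$ dimensions. Let $\mathcal D$ be a point mass at margin $\ell$. By (1) and Jensen's inequality, $Rw$ has error 1 with probability
$$\mathscr E\,Q\big(\chi_k\ell/\sqrt{1-\ell^2}\big)\ge\tfrac14e^{-4k\ell^2/3}.$$
So it needs $k=\Omega(\ell^{-2}L)$. For constant $\epsilon$ and $L=\ell^{-2}$, this is $\Omega(\ell^{-4})$, whereas $K=\Theta(\ell^{-2})$.

*Example 7 (polynomial robust factors).* Assumption 9 of [15] requires $\phi(s)\ge cs^\alpha$ near $0$. For $\alpha>0$ it corresponds to $\psi(s)=\min\{cs^\alpha,c_0\}$ with a constant $c_0\le1/2$. Substituting $s=(c\sqrt a)^{-1/\alpha}r$ gives $F_\psi(a)\sim(c\sqrt a)^{-1/\alpha}\int_0^\infty Q(r^\alpha)\,dr$ as $a\to\infty$. Thus
$$d\sim c^{-2}\big(\mathscr E[Z_+^{1/\alpha}]/\epsilon\big)^{2\alpha}\qquad(\epsilon\to0).$$

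**Lemma 8.** *We have $d\ge\gamma^{-2}\ge4$ and $e^{-d}\le\epsilon$. Every pair in $\mathcal C_n(\psi)$ satisfies $\mathscr E_{\mathcal D}e^{-2dt^2}\le4\epsilon$.*

*Proof.* Since $\psi^2/(1-\psi^2)\le4\psi^2/3$, integrating over $s\le10\epsilon$ gives $\epsilon\ge10\epsilon\,Q(\gamma\sqrt{4d/3})$. As $Q(\sqrt{4/3})>1/10$, this forces $d\gamma^2\ge1$.

By (1), $\int_0^1e^{-4d\psi(s)^2/3}ds\le4\epsilon$. Together with (4), this proves the last claim. It also gives $e^{-d/3}\le4\epsilon$, so $e^{-d}\le\epsilon$ because $d\ge4$. ∎

## 4 Learning Regular Halfspace Concepts

We state two upper bounds and the matching lower bounds, and then prove them.

### 4.1 Main Results

The first theorem concerns the same algorithm and the same projection as [15, Theorem 10].

**Theorem 9.** *Let $(w,\mathcal D)\in\mathcal C_n(\psi)$ and $R\sim\mathrm{RP}(k,n)$ with $k\ge2000K$. For every $m\ge1$, with probability at least $1-\delta$ over $R$ and $S$, the voted-perceptron trained on $S'$ outputs a classifier $f$ with*
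$$\mathrm{err}_{\mathcal D}(f)\le500\,\epsilon+\frac{3000\,\gamma^{-2}+50\log(4/\delta)}{m}.$$

Here the robust factor is evaluated at $10\epsilon$ instead of $\epsilon^2$, and it no longer divides the term $\epsilon$. The confidence is not tied to $\epsilon$, and $k$ does not grow with $m$. We have not optimized the constants. With ERM, the leading constants in both the dimension and the error become 1.

**Theorem 10.** *Let $\beta\in(0,1)$, $(w,\mathcal D)\in\mathcal C_n(\psi)$ and $R\sim\mathrm{RP}(k,n)$. Suppose that*
$$k\ge(1+\beta)K+C_\beta,\qquad m\ge C_\beta\,\frac{k\log(1/\epsilon)+L}{\epsilon}.$$
*Then with probability at least $1-\delta$, ERM on $S'$ has error at most $(1+\beta)\epsilon$.*

An *oblivious linear scheme* draws a $k\times n$ matrix $R$ from any distribution that does not depend on the pair or the sample. From $R$ and $S$ it then produces an arbitrary, possibly nonlinear, classifier on $\mathbb R^k$. Call $(k,m)$ *feasible* for $(\psi,\epsilon,\delta)$ if, for every $n$, some such scheme has error at most $\epsilon$ with probability at least $1-\delta$ on each pair in $\mathcal C_n(\psi)$.

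**Theorem 11.** *If $(k,m)$ is feasible for $(\psi,\epsilon,\delta)$, then for every $\beta\in(0,1)$,*
$$k\ge(1-\beta)K-C_\beta,\qquad m\ge\frac{\gamma^{-2}+L}{200\,\epsilon}.$$

Theorems 10 and 11 identify $K$ as the threshold for compression. Theorems 9 and 11, with (5) and Example 7, give the following.

**Corollary 12.**

*(a) If $(k,m)$ is feasible for $(\psi,\epsilon,\delta)$, then the voted-perceptron, with a Gaussian projection to $Ck$ dimensions and the same $m$, has error at most $C\epsilon$ with probability at least $1-\delta$.*

*(b) Let $\psi(s)=\min\{cs^\alpha,c_0\}$ with any $\alpha>0$. For error $\epsilon$ and confidence $1-\delta$, the optimal dimension and sample size are*
$$k=\Theta\left(\epsilon^{-2\alpha}+\frac{L}{\log(e+L\epsilon^{2\alpha})}\right),\qquad m=\Theta\left(\epsilon^{-1-2\alpha}+\frac L\epsilon\right),$$
*with constants depending on $c,c_0,\alpha$. The voted-perceptron attains both at once.*

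For comparison, [15, Corollary 11] needs $\alpha<1/4$ and $k,m=\Omega(\epsilon^{-2/(1-4\alpha)})$.

### 4.2 Proofs

A vector $u\in\mathbb R^k$ classifies $Rx$ exactly as $R^Tu$ classifies $x$. We therefore look for good classifiers in the row space of $R$. Our first tool is a small-ball form of Milman's low $M^*$ estimate; see [14] for related inequalities.

**Proposition 13.** *Let $A\subset\mathbb R^n$ be closed, convex and symmetric, with $\mathscr P\{\sigma g\in A\}\ge3/4$ for some $\sigma>0$. Let $v\neq0$, $\rho\in(0,\infty]$ and $R\sim\mathrm{RP}(k,n)$. Except with probability at most*
$$\left[\sqrt e\left(\frac1\rho+\frac{2\|v\|}{\sigma\sqrt k}\right)\right]^k,$$
*there is a $u$ with $\|u\|\le\rho\|v\|$ and $R^Tu\in v+A$.*

*Proof.* By scaling we may assume $\|v\|=1$, and by taking a limit we may assume $\rho<\infty$. The set $A$ has $0$ in its interior, so its polar $T$ is compact. Moreover $A=\{h:N(h)\le1\}$, where $N(h)=\max_{b\in T}h\cdot b$.

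For $b\in T$ we have $\mathscr P\{\sigma\|b\||Z|\le1\}\ge3/4$, which forces $\sigma\|b\|\le1$. Thus $N(\sigma g)$ is 1-Lipschitz in $g$, and its median is at most 1. Its variance is at most 1 by Theorem 1, so $\mathscr EN(g)\le2/\sigma$.

If no suitable $u$ exists, the minimax theorem gives
$$1<\min_{\|u\|\le\rho}\max_{b\in T}(v-R^Tu)\cdot b=\max_{b\in T}\big(v\cdot b-\rho\|Rb\|\big).$$
A maximizer has $v\cdot b>1$. Hence $b/(v\cdot b)$ lies in $T$, and it equals $v+b'$ for some $b'$ in the projection $T'$ of $T$ onto $v^\perp$. Also $\|R(v+b')\|\le1/\rho$. Since $T'$ is symmetric, this means
$$Gv\in GT'+(\sqrt k/\rho)\,\mathbb B^k.$$

The vector $Gv$ is independent of $GT'$ and has density at most $(2\pi)^{-k/2}$. By Jensen's inequality, $\mathscr E\max_{b\in T'}g\cdot b\le\mathscr EN(g)\le2/\sigma$. Lemma 2 bounds the probability of the last display by
$$(2\pi)^{-k/2}\omega_k\left(\frac{\sqrt k}\rho+\frac2\sigma\right)^k\le\left[\sqrt e\left(\frac1\rho+\frac2{\sigma\sqrt k}\right)\right]^k.\qquad∎$$

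**Proof of Theorem 9.** Put $L_1=\log(4/\delta)$ and $\lambda=L_1/k$. Since $2000/700>e$ and $K\log(K/d)\ge2L$, we have $k\log\frac k{700d}\ge2000K+2L\ge2L_1$. Equivalently,
$$700\,d\,e^{2\lambda}\le k.\tag{6}$$
For the analysis, run the perceptron on one extra independent sample. Each of the following four steps excludes an event of probability at most $e^{-L_1}=\delta/4$.

*Step 1: a comparison vector.* Define
$$\xi_h=\frac{(2|h\cdot z|-t)_+}{\gamma},\qquad A=\{h:\mathscr E_{\mathcal D}(e^{\xi_h}-1)\le16\epsilon\}.$$
The set $A$ is closed, convex and symmetric. Let $\sigma=1/(4\sqrt d)$. For fixed $z$ and $s\geq0$, (1) and $d\gamma^2\ge1$ give
$$\mathscr P\{\xi_{\sigma g}>s\}\le e^{-2d(t+\gamma s)^2}\le e^{-2dt^2-2s^2}.$$
Therefore
$$\mathscr E(e^{\xi_{\sigma g}}-1)\le e^{-2dt^2}\int_0^\infty e^{s-2s^2}ds\le e^{-2dt^2},$$
since the integral is at most $e^{1/8}(1/4+\sqrt{\pi/8})<1$. By Lemma 8, Fubini's theorem and Markov's inequality, $\mathscr P\{\sigma g\in A\}\ge3/4$.

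Apply Proposition 13 with $v=w$ and $\rho=2e^{\lambda+1/2}$. By (6), it fails with probability at most $(e^{-\lambda}/2+8\sqrt{ed/k})^k\le e^{-L_1}$. Multiplying the resulting vector by $2/\gamma$, we obtain $u$, independent of the sample, with
$$R^Tu=\frac2\gamma(w+h),\qquad h\in A,\qquad\|u\|^2\le\frac{16e^{2\lambda+1}}{\gamma^2}.$$

*Step 2: its hinge loss.* We have $(1-u\cdot Rz)_+\le\mathbf 1_{t<\gamma}+\xi_h$. By (4),
$$\mathscr E_{\mathcal D}\,e^{(1-u\cdot Rz)_+}\le1+16e\,\epsilon+10(e-1)\epsilon\le e^{61\epsilon}.$$
By Markov's inequality, except with probability $e^{-L_1}$,
$$H:=\sum_{i=1}^{m+1}(1-u\cdot Rz_i)_+\le61\epsilon(m+1)+L_1.$$

*Step 3: norms of the compressed samples.* Let $j=\lceil\epsilon(m+1)\rceil$. Let $\Phi^2$ be the largest average of $\|Rx_i\|^2$ over $j$ indices. Conditionally on the sample, $\Phi$ is a $k^{-1/2}$-Lipschitz function of $G$. Also
$$\Phi^2\le6+j^{-1}\sum_i(\|Rx_i\|^2-6)_+.$$
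Using $s_+\le e^{ks/4}$ and Lemma 8, we get
$$\mathscr E\Phi^2\le6+\epsilon^{-1}2^{k/2}e^{-3k/2}\le6+\epsilon^{-1}e^{-k}\le7.$$
By Theorem 1, $\Phi\le r:=3+\sqrt{2\lambda}$ except with probability $e^{-L_1}$.

Since $r^2\le11(1+\lambda)$,
$$r^2\|u\|^2\le479(1+\lambda)e^{2\lambda}\gamma^{-2}\le650\gamma^{-2}+8L_1.$$
The last inequality is numerical when $\lambda\le1/10$. When $\lambda>1/10$, it follows from $1+\lambda\le11\lambda$ and $e^{2\lambda}\gamma^{-2}\le de^{2\lambda}\le k/700$.

*Step 4: from mistakes to error.* We use the standard hinge-loss argument [8] and online-to-batch conversion [13]. Let $M$ be the number of mistakes in the $m+1$ rounds.

If $M\ge j$, the average of $\|Rx_i\|^2$ over the mistakes is at most $r^2$. Then $\|v_{m+1}\|^2\le r^2M$, and
$$M-H\le u\cdot v_{m+1}\le r\|u\|\sqrt M\le\tfrac12\big(M+r^2\|u\|^2\big).$$
If $M<j$, then $M\le\epsilon(m+1)$. In both cases,
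$$M\le122\epsilon(m+1)+650\gamma^{-2}+10L_1.$$

Given $R$ and the past, round $i$ is a mistake with probability $p_i=\mathrm{err}_{\mathcal D}(v_{i-1})$. A Bernoulli variable $X$ of mean $p$ satisfies $\mathscr Ee^{p/2-X}\le1$. Hence $\sum_{i=1}^{m+1}p_i\le2(M+L_1)$ except with probability $e^{-L_1}$.

A majority vote errs only where at least half of the voters err. Thus
$$\mathrm{err}_{\mathcal D}(f)\le\frac2m\sum_{i=1}^{m+1}p_i\le\frac{4(M+L_1)}m,$$
which gives the stated bound. ∎

The exact leading constant requires working with the zero-one loss, whose sublevel sets are not convex. We first bring the row space close to a good classifier. We then remove the remaining discrepancy with fresh rows, in the spirit of iterative sketching [19].

**Proposition 14.** *Let $0<\nu\le1/10$, $(w,\mathcal D)\in\mathcal C_n(\psi)$ and $k\ge(1+12\nu)K+C_\nu$. With probability at least $1-\delta/2$, the row space of $R\sim\mathrm{RP}(k,n)$ contains a vector $v$ with $\mathscr P_{\mathcal D}\{v\cdot z\le0\}\le(1+7\nu)\epsilon$.*

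*Proof.* We work with the rows of $G$. Additional rows only enlarge the row space. By decreasing $\delta$ and increasing $C_\nu$, we may assume that $K$ exceeds any prescribed function of $\nu$. We will exclude at most three events, each of probability at most $e^{-L-2}$. Their total probability is less than $\delta/2$.

*Step 1: admissible vectors.* Samples with $t=1$ are classified correctly whenever $v\cdot w>0$, so we omit them from all integrals. For the others, write
$$z=tw+\sqrt{1-t^2}\,\theta,\qquad a=\frac{\sqrt d\,t}{\sqrt{1-t^2}},$$
where $\theta\perp w$ is a unit vector. By (4), $\mathscr E_{\mathcal D}Q(a)\le\epsilon$. Define
$$\Lambda(h)=\mathscr P_{\mathcal D}\{h\cdot\theta<\nu-(1+\nu)a\}.$$
This function is lower semicontinuous by Fatou's lemma, and it ignores the $w$-component of $h$.

We have $Q((1+\nu)a-\nu)\le(1+3\nu)Q(a)$. For $a\ge1$ this follows from monotonicity. For $a<1$ it follows from $|Q'|\le(2\pi)^{-1/2}\le3Q(1)$. Hence
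$$\mathscr E\Lambda(g)\le(1+3\nu)\epsilon.\tag{7}$$
Put $d'=(1+3\nu)^2d$. Call $v$ *admissible* if $v\cdot w\ge\sqrt{d'}$ and $\Lambda(v)\le(1+6\nu)\epsilon$.

*Step 2: it suffices to come near an admissible vector.* Consider the closed, convex, symmetric set
$$A=\Big\{h:|h\cdot w|\le\nu,\ \ \mathscr E_{\mathcal D}\big(2|h\cdot\theta|/\nu-1-a\big)_+\le\nu\epsilon\Big\}.$$
For $h\in A$, we have $|h\cdot\theta|<\nu(1+a)$ outside a set of $\mathcal D$-measure $\nu\epsilon$. If $v$ is admissible, then $(v+h)\cdot w\ge(1+2\nu)\sqrt d$. So, outside a set of measure $(1+7\nu)\epsilon$,
$$\frac{(v+h)\cdot z}{\sqrt{1-t^2}}>(1+2\nu)a+\big(\nu-(1+\nu)a\big)-\nu(1+a)=0.$$
Thus every vector in $v+A$ satisfies the conclusion.

Take $\sigma=\nu^2/32$. By (1), $\mathscr E(\nu|Z|/16-1-a)_+\le\nu Q(a)/8$. By Markov's inequality, $\sigma g$ violates each of the two conditions defining $A$ with probability at most $1/8$. Hence Proposition 13 applies.

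Suppose the span of some rows is within distance $\Delta$ of an admissible vector. Apply Proposition 13 to the difference, with $\rho=\infty$ and $k_2$ fresh rows. The span of all these rows contains the required vector, except with conditional probability at most
$$(b_\nu\Delta^2/k_2)^{k_2/2},\qquad b_\nu=4e/\sigma^2.\tag{8}$$

Put $\Gamma=K/d$. Since $2L\le K\log\Gamma$ and $K\ge4$,
$$(e\Gamma)^{-K/2}\le e^{-L-2}.\tag{9}$$
We distinguish two cases by a threshold $\Gamma_0=\Gamma_0(\nu)\ge e$, chosen in the next step.

*Step 3: the case $\Gamma>\Gamma_0$.* By (7) and Markov's inequality, the closed set
$$U=\{h:h\cdot w\ge0,\ \Lambda(h)\le(1+6\nu)\epsilon\}$$
has Gaussian measure at least $\frac12\cdot\frac{3\nu}{1+6\nu}\ge\nu/2$. All vectors in $\sqrt{d'}\,w+U$ are admissible.

Let $s^2=4\log(2/\nu)+4\nu^{-1}\log\Gamma$. By Theorem 1, a row is farther than $s$ from $U$ with probability at most $\Gamma^{-1/\nu}$. This happens for all of the first $\lceil\nu K\rceil$ rows with probability at most $\Gamma^{-K}\le e^{-L-2}$.

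Otherwise we may take $\Delta=\sqrt{d'}+s$ in (8). With $k_2=\lceil(1+\nu)K\rceil$, we have $b_\nu\Delta^2/k_2\le C_\nu(\log\Gamma)/\Gamma$. Choose $\Gamma_0$ so that
$$\big(C_\nu(\log\Gamma)/\Gamma\big)^{1+\nu}\le1/(e\Gamma)\qquad\text{for all }\Gamma>\Gamma_0.$$
Then (8) is at most $e^{-L-2}$ by (9). We have used at most $(1+2\nu)K+2$ rows.

*Step 4: the case $\Gamma\le\Gamma_0$, construction.* Set
$$J=\big\lceil5b_\nu\nu^{-1}(e\Gamma_0)^{1/\nu}\log\Gamma_0\big\rceil,\qquad B=J+\lceil J/\nu\rceil,\qquad q=\left\lceil\frac{(1+\nu)(1+3\nu)^2K}{B-J}\right\rceil.$$
Let $p=\nu/(4B)$, and let $r$ satisfy $\mathscr P\{|Z|>r\}=p$. The numbers $J,B,p,r$ depend only on $\nu$. Write $\Lambda_\tau(h)=\mathscr E\Lambda(h+\sqrt\tau g)$, which is also lower semicontinuous.

We process $B$ blocks $G_1,\dots,G_B$ of $q+1$ rows each. We maintain a target $h_i\in w^\perp$, a discrepancy $D_i\in w^\perp$ and a remaining variance $\tau_i$. Initially $h_0=D_0=0$ and $\tau_0=1$.

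At block $i$, choose a unit vector $\zeta\perp w$ with $D_{i-1}=\|D_{i-1}\|\zeta$. Project $G_iw$ onto the orthogonal complement of $G_i\zeta$, and write the result as $X_iu_i$, with $X_i\ge0$ and $\|u_i\|=1$. Then
$$G_i^Tu_i=X_iw+g_i,\qquad g_i\perp w,\zeta.$$
Given the past, $X_i^2\sim\chi^2_q$, so the $X_i$ are independent. Given also $G_iw$ and $G_i\zeta$, the vector $g_i$ is standard Gaussian on $\{w,\zeta\}^\perp$. Set
$$\sigma_i^2=\min\{X_i^2/d',\ 1/J,\ \tau_{i-1}\},\qquad\tau_i=\tau_{i-1}-\sigma_i^2,$$
$$U_i=\big\{h\in w^\perp:\ |h\cdot\zeta|\le r,\ \ \Lambda_{\tau_i}(h_{i-1}+\sigma_ih)\le(1+\nu/B)\,\Lambda_{\tau_{i-1}}(h_{i-1})\big\}.$$

The Gaussian mean of $h\mapsto\Lambda_{\tau_i}(h_{i-1}+\sigma_ih)$ is $\Lambda_{\tau_{i-1}}(h_{i-1})$. By Markov's inequality, $U_i$ has Gaussian measure at least $\nu/(2B)-p=p$ in $w^\perp$. Its projection onto $\{w,\zeta\}^\perp$ therefore has measure at least $p$. This projection is closed, because $U_i$ is closed and bounded in the direction $\zeta$.

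Let $s_i$ be the distance from $g_i$ to this projection. Choose measurably a point $\tilde g_i\in U_i$ whose projection attains that distance, and update
$$h_i=h_{i-1}+\sigma_i\tilde g_i,\qquad D_i=D_{i-1}+\sigma_i(\tilde g_i-g_i).$$

After the last block, put $v=(\sum_i\sigma_iX_i)w+h_B$. Then $v-D_B=\sum_i\sigma_iG_i^Tu_i$ lies in the row space. If $\tau_B=0$, then $v$ is admissible, because
$$\sum_i\sigma_iX_i\ge\sqrt{d'}\sum_i\sigma_i^2=\sqrt{d'},\qquad\Lambda(h_B)\le e^\nu(1+3\nu)\epsilon\le(1+6\nu)\epsilon.$$

*Step 5: the case $\Gamma\le\Gamma_0$, probabilities.* If $\tau_B>0$, then $\sum_i\min\{X_i^2/d',1/J\}<1$. In that event fewer than $J$ blocks have $X_i^2\ge d'/J$, so some $B-J$ blocks satisfy $\sum X_i^2<d'$. By (3), homogeneity and (2),
$$\mathscr P\{\tau_B>0\}\le2^Be^{-I((1+\nu)K,\,d)}\le2^Be^{-L-K\,I(1+\nu,1)}\le e^{-L-2}$$
when $K$ is large enough in terms of $\nu$.

Next, $\tilde g_i-g_i$ has a component of length at most $r$ along $\zeta$, and one of length $s_i$ orthogonal to $\zeta$. Thus
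$$\|D_i\|^2\le\big(\|D_{i-1}\|+r/\sqrt J\big)^2+s_i^2/J.$$
By induction and the triangle inequality,
$$\|D_B\|\le J^{-1/2}\Big(Br+\big(\textstyle\sum_is_i^2\big)^{1/2}\Big).$$

Applying Theorem 1 conditionally at each block gives $\mathscr E\exp(\sum_is_i^2/4)\le p^{-B}$. Except with probability $e^{-L-2}$, we therefore have $\sum_is_i^2\le4(L+2+B\log(1/p))$. Since $2L\le K\log\Gamma_0$, for large $K$ this gives
$$\|D_B\|^2\le8L/J+C_\nu\le5K(\log\Gamma_0)/J.$$

Finally, use (8) with $\Delta=\|D_B\|$ and $k_2=\lceil\nu K\rceil$. By the choice of $J$ and by (9), it fails with probability at most $(e\Gamma_0)^{-K/2}\le e^{-L-2}$. The number of rows used is
$$B(q+1)+k_2\le\big((1+\nu)^2(1+3\nu)^2+\nu\big)K+2B+1\le(1+12\nu)K+C_\nu.\qquad∎$$

**Proof of Theorem 10.** Take $\nu=\beta/12$. By Proposition 14, with probability at least $1-\delta/2$ some halfspace in $\mathbb R^k$ has error at most $(1+7\nu)\epsilon$.

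Fix such an $R$ and apply Theorem 3 with $p=\epsilon$. With probability at least $1-\delta/2$, the empirical error of ERM is at most $(1+\nu)(1+7\nu)\epsilon$, and its true error is at most
$$\frac{(1+\nu)(1+7\nu)}{1-\nu}\,\epsilon\le(1+12\nu)\epsilon.\qquad∎$$

**Proof of Theorem 11.** *Dimension.* As in lower bounds for the Johnson–Lindenstrauss lemma [4, 10], we average over a random direction. Draw $w$ uniformly from the unit sphere. Let $\mathcal D$ be the law of
$$x=ytw+\sqrt{1-t^2}\,\theta,$$
where $y$ is a uniform sign, $t=\psi(s)$ with $s$ uniform on $(0,1)$, and $\theta$ is uniform on the unit sphere of $w^\perp$. These three variables are independent. The pair $(w,\mathcal D)$ belongs to $\mathcal C_n(\psi)$.

Let $n\ge k+3$. Fix $R$, and let $V$ be a $k$-dimensional subspace containing its rows. Then $Rx$ is a function of the orthogonal projection $P_Vx$. Put $c=\|P_Vw\|$, which lies in $(0,1)$ almost surely, and write
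$$v=P_Vw/c=cw+\sqrt{1-c^2}\,\zeta,$$
where $\zeta\perp w$ is a unit vector. The subspace $V'=V\cap v^\perp$ is orthogonal to both $w$ and $\zeta$. So $P_Vx$ consists of
$$v\cdot x=ytc+\sqrt{(1-c^2)(1-t^2)}\;\zeta\cdot\theta\qquad\text{and}\qquad P_{V'}x=\sqrt{1-t^2}\,P_{V'}\theta.$$

The vector $(\zeta\cdot\theta,P_{V'}\theta)$ has density proportional to $(1-\|\cdot\|^2)^{(n-k-3)/2}$ on $\mathbb B^k$, which is nonincreasing in the norm. Hence $\operatorname{sign}(v\cdot x)$ is a Bayes classifier given $P_Vx$, even if $t$ is revealed. Every classifier of $Rx$ therefore has error at least
$$Y_n=\int_0^1\mathscr P_\theta\left\{\zeta\cdot\theta>\frac c{\sqrt{1-c^2}}\cdot\frac{\psi(s)}{\sqrt{1-\psi(s)^2}}\right\}ds.$$

The law of $Y_n$ does not depend on the scheme. As $n\to\infty$, the distribution function of $\sqrt n\,\zeta\cdot\theta$ converges uniformly to that of $Z$. Also $nc^2/(1-c^2)$ converges in law to $\chi_k^2$. So $Y_n$ converges in law to $F_\psi(\chi_k^2)$. Averaging the scheme's guarantee over $w$ gives
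$$\delta\ge\liminf_{n\to\infty}\mathscr P\{Y_n>\epsilon\}\ge\mathscr P\{\chi_k^2<d\}.$$

The median of $\chi_k^2$ is below $k$, so $k>d$. Let $k'\in\{k,k+1\}$ be even. By (3), $I(k',d)\ge L-1-\frac12\log k'$.

For a suitable $C_\beta$, the number $k''=(1+\beta)k'+C_\beta$ satisfies $I(k'',k')\ge1+\frac12\log k'$ for all $k'\ge2$. Then (2) gives $I(k'',d)\ge L$, that is, $K\le k''$. This proves the bound on $k$.

*Sample size.* We adapt the construction of [6]. Let $N=\lfloor1/(2\gamma^2)\rfloor\ge1/(4\gamma^2)$, and let $\zeta_0,\dots,\zeta_N$ be orthonormal. Put mass $1-10\epsilon$ on $\zeta_0$ and mass $10\epsilon/N$ on each other $\zeta_i$. With independent uniform signs $b_i$, set
$$w=\sqrt{1-N\gamma^2}\,\zeta_0+\gamma\sum_{i=1}^Nb_i\zeta_i.$$
The point $\zeta_0$ has margin greater than $1/2$, and the others have margin $\gamma=\psi(10\epsilon)$. So the pair lies in $\mathcal C_{N+1}(\psi)$.

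Condition on $R$, the sample and the learner's randomness. The labels of the unseen $\zeta_i$, $i\ge1$, are still uniform. If at least $N/2$ of these points are unseen, then by symmetry the error is at least $2.5\epsilon$ with probability at least $1/2$.

If $m\le N/(40\epsilon)$, Markov's inequality shows that at least $N/2$ points are unseen with probability at least $1/2$. The scheme then fails with probability at least $1/4>\delta$. Hence $m\ge1/(160\epsilon\gamma^2)$.

Moreover, all $N$ points are unseen with probability $(1-10\epsilon)^m\ge e^{-20\epsilon m}$. Thus $e^{-20\epsilon m}\le2\delta\le\sqrt\delta$, so $m\ge L/(40\epsilon)$. The two bounds together give $200\epsilon m\ge\gamma^{-2}+L$. ∎

## 5 Linearly Non-separable Case

Now let $\mathcal D$ be an arbitrary distribution of labelled unit vectors, with marginal $\mathcal D_x$. Suppose that a unit vector $\hat h$ has error $\eta$ in the original space. The bound of [15, Theorem 17] contains the term $10\eta/\phi^2$. Kabán and Durrant [9] obtained coefficient 1 on $\eta$ for ERM. We obtain it at the optimal dimension.

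**Theorem 15.** *Let $\beta\in(0,1)$, $(\hat h,\mathcal D_x)\in\mathcal C_n(\psi)$ and $R\sim\mathrm{RP}(k,n)$. If $k\ge(1+\beta)K+C_\beta$ and $m\ge C_\beta(k+L)/\epsilon^2$, then with probability at least $1-\delta$, ERM on $S'$ has error at most $\eta+(1+\beta)\epsilon$.*

*Proof.* Apply Proposition 14 with $\nu=\beta/12$ to the labels $\operatorname{sign}(\hat h\cdot x)$. With probability at least $1-\delta/2$, some halfspace in $\mathbb R^k$ disagrees with $\hat h$ on a set of measure at most $(1+7\nu)\epsilon$. Its error is at most $\eta+(1+7\nu)\epsilon$.

Apply Theorem 3 with $p=1/2$ and with $\nu\epsilon$ in place of $\nu$. With probability at least $1-\delta/2$, all empirical errors are within $\nu\epsilon$ of the true errors. ERM then has error at most $\eta+(1+9\nu)\epsilon$. ∎

This setting includes $\eta=0$, so by Theorem 11 the leading term $K$ cannot be reduced.

## 6 Conclusion

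The dimension needed for compressed learning of a regular halfspace is, to first order, the solution of $K\log(K/d)-K+d=2\log(1/\delta)$, where $d$ is determined by the robust factor and the target error. Gaussian projections attain this threshold, and no oblivious linear map does better uniformly in the original dimension. The voted-perceptron attains both the optimal dimension and the optimal sample size, at the cost of universal constant factors in the dimension and the error. Our exact leading constant uses ERM, and we leave open whether a polynomial-time learner can attain it.
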